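# Circulant Preconditioners for Logarithmic Kernel Integral Equations on Closed Curves: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study circulant preconditioners for the first kind integral equation with logarithmic kernel on a plane Jordan curve of diameter less than 1. The equation is discretized by the Galerkin method with piecewise constants on a uniform mesh in the parameter. For smooth curves, the optimal circulant preconditioner is known to give bounded condition numbers and a proper cluster of eigenvalues. We determine exactly when each property holds. Our standing assumption is a capacity condition, satisfied by every absolutely continuous parametrization with integrable kernel and by every quasisymmetric one. We prove that the condition numbers are bounded if and only if the parametrization is quasisymmetric. If it is not, no sequence of positive definite circulants is spectrally equivalent to the Galerkin matrices, even when a bounded number of eigenvalues is disregarded. A proper cluster occurs, for the optimal circulants or for any others, if and only if the parametrization is asymptotically affine. For parametrizations that are locally bi-Lipschitz outside a finite set, quasisymmetry is also necessary and sufficient for bounded worst-case numbers of conjugate gradient iterations with the optimal circulant. A quantitative criterion is given for a single locally regular polygonal mesh. Thus algebraically graded polygons and the Koch snowflake can be preconditioned by circulants, whereas cusps rule out spectral equivalence and corners rule out a proper cluster.

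**AMS(MOS) subject classifications.** 45B05, 65F10, 65R20, 30C62.

**Key Words.** Boundary integral equations, circulant preconditioners, conjugate gradient method, quasisymmetric maps.

## 1 Introduction

An $n$-by-$n$ matrix is circulant if it commutes with the cyclic shift $S$. Circulant systems are solved by fast Fourier transforms in $O(n\log n)$ operations, so they make cheap preconditioners. The optimal circulant preconditioner $c(B)$ of T. Chan [7] is the circulant nearest to $B$ in the Frobenius norm. It equals

$$c(B)=\frac1n\sum_{j=0}^{n-1}S^{-j}BS^{j}.\tag{1}$$

Two properties are sought of positive definite preconditioners $C_n$ for positive definite matrices $B_n$. The sequences are *spectrally equivalent* if the eigenvalues of $C_n^{-1}B_n$ stay in a fixed compact subinterval of $(0,\infty)$. The eigenvalues have a *proper cluster* at 1 if, for each $\varepsilon>0$, the number outside $[1-\varepsilon,1+\varepsilon]$ is bounded independently of $n$. The first property gives linear convergence of the conjugate gradient method, uniformly in $n$. The two together give superlinear convergence, see Chan and Ng [4].

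Circulants also work for some matrices that are not Toeplitz. For the boundary integral equation of potential theory on a smooth closed curve, Chan, Sun and Ng [6] proved spectral equivalence, and Tyrtyshnikov and Chan [20] proved that there is a proper cluster. Chan, Ng and Sun [5] showed how to form the optimal circulant of a compressed matrix in $O(n\log n)$ operations, and so obtained a solver of that complexity. For a Lipschitz boundary with a quasi-uniform mesh, spectral equivalence follows from the $H^{-1/2}$ ellipticity of the operator, see Costabel [8] and Steinbach and Wendland [17].

These results leave two questions open. The first is how far the method extends, since boundaries have corners and cusps, and meshes are graded towards them. The second is whether another circulant can succeed where the optimal one fails. In this paper, we answer both, under the capacity condition (4) below.

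We show that spectral equivalence holds exactly when the parametrization is quasisymmetric, that is, when adjacent parameter intervals of equal length have comparable chords, uniformly in position and scale. A proper cluster holds exactly when the parametrization is asymptotically affine. In both cases, if any sequence of circulants has the property, then the optimal circulants have it. We also prove a version for one locally regular polygonal mesh. For parametrizations with finitely many singular points, we prove a version for the actual numbers of iterations with the optimal circulant.

That quasisymmetry is sufficient follows quickly from the classical quasi-invariance of the Dirichlet integral, as in Beurling and Ahlfors [2] and Nag and Sullivan [15]. The main new content is in the converse statements. The closest results that we know compare a given energy with a *prescribed* norm. Wei and Zinsmeister [21] characterize chord-arc curves by the equivalence of the Dirichlet energies with the Douglas norm. Fan, Viklund and Wang [9] treat quasisymmetric homeomorphisms of the circle. They show that the pulled-back logarithmic kernel differs from the standard one by a compact operator exactly when the homeomorphism is symmetric.

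Here the curve is arbitrary, and the preconditioners are unknown, vary with $n$ and may leave outliers. All that we know about them is that they commute with shifts. We turn this into a homogeneity property of the curve and then use the topology of the plane. That step is related to Bishop's theorem [3] that bi-Lipschitz homogeneous plane curves are quasicircles. Our argument for it is based on the secant map of Hopf [12].

The paper is organized in the following way. In §2, we fix the discretization and recall the facts that we need. Four preliminary lemmas are proved in §3. Spectral equivalence is characterized in §4, bounded iteration counts in §5, and proper clusters in §6. In §7, we apply the results to particular boundaries and meshes.

## 2 Boundary Integral Equations and Their Discretization

Let $\mathbb T=\mathbb R/\mathbb Z$, and for $t\in\mathbb T$ let $|t|$ be its distance from 0. Throughout, $\gamma:\mathbb T\to\mathbb C$ is continuous and injective, and $\Gamma=\gamma(\mathbb T)$ has diameter $\rho<1$. The last condition is the usual scaling, see [5]. We consider

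$$\int_{\mathbb T}b(s,t)v(t)\,dt=g(s),\qquad b(s,t)=-\log|\gamma(s)-\gamma(t)|>0.\tag{2}$$

If $b$ is integrable, the Hermitian form

$$\mathcal B(f,g)=\iint b(s,t)f(s)\overline{g(t)}\,ds\,dt,\qquad \mathcal B(f)=\mathcal B(f,f),$$

is defined on $L^\infty(\mathbb T)$. The Galerkin matrix $B_n$ is its matrix on the step functions for the cells $I_j=[j/n,(j+1)/n]$. Thus $\gamma$ specifies both the boundary and the grading of the meshes.

We identify vectors with step functions and matrices with forms. All preconditioners are Hermitian positive definite, and $\kappa$ denotes the ratio of the extreme eigenvalues. Put $R_af(t)=f(t-a)$ and $e_k(t)=e^{2\pi ikt}$. For $-n/2<k\le n/2$, let $e_{k,n}$ be the step function that agrees with $e_k$ at the cell midpoints. Every circulant form is diagonal in this basis, and by (1),

$$c(B_n)(e_{k,n})=\mathcal B(e_{k,n}).\tag{3}$$

By dominated convergence, $\mathcal B(f_j,g_j)\to\mathcal B(f,g)$ whenever $f_j\to f$ and $g_j\to g$ boundedly in measure. We use this without further comment.

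Arcs of $\mathbb T$ are closed and nondegenerate. A *density on $I$* is a bounded nonnegative function with integral 1 that vanishes outside $I$. Every such $f$ has $\mathcal B(f)\ge-\log\operatorname{diam}\gamma(I)$. We call $\gamma$ *admissible* if $b$ is integrable and there is a constant $c_0$ such that every arc $I$ carries a density $f_I$ with

$$\mathcal B(f_I)\le-\log\operatorname{diam}\gamma(I)+c_0.\tag{4}$$

This says that the trial functions detect a fixed fraction of the capacity of each arc.

Write $d(t,h)=|\gamma(t+h)-\gamma(t)|$. We call $\gamma$ *quasisymmetric* if

$$H(\gamma)=\sup\Big\{\frac{d(t,\tau)}{d(t,h)}:\ t\in\mathbb T,\ 0<|\tau|\le|h|\le\tfrac12\Big\}<\infty.$$

We call it *asymptotically affine* if

$$\omega(h)=\sup_t\frac{|\gamma(t+h)-2\gamma(t)+\gamma(t-h)|}{|\gamma(t+h)-\gamma(t-h)|}\to0\qquad\text{as }h\to0.$$

We use three classical facts. The first two are from potential theory, see Landkof [13, Chapter I].

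**(F1)** The form $\mathcal B$ is positive definite, and $\mathcal B(f)\ge\log(1/\rho)\,|\int f|^2$.

**(F2)** Let $E(u)=\frac1{2\pi}\int_{\mathbb C}|\nabla u|^2$. If $\int f=0$, then

$$\mathcal B(f)=\sup_u\frac{|\int f\cdot(u\circ\gamma)|^2}{E(u)},$$

where $u$ ranges over the nonconstant continuous functions on the Riemann sphere with $\nabla u\in L^2$. Since points have zero capacity, it suffices to use smooth $u$ that are constant near each point of a given finite set.

**(F3)** If $H(\gamma)<\infty$, then $\gamma$ is $\eta$-quasisymmetric in the sense of Tukia and Väisälä [19], with $\eta$ depending only on $H(\gamma)$, see [11, Theorem 10.19]. Moreover $\gamma=\Phi\circ\gamma_0$, where $\gamma_0=e_1/4$ and $\Phi$ is a $K$-quasiconformal homeomorphism of the sphere, with $K$ depending only on $H(\gamma)$. This is Tukia's extension theorem [18] after Möbius changes of variable.

The form of the circle $\gamma_0$ is

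$$\mathcal G(f)=\log4\,|\hat f(0)|^2+\sum_{k\ne0}\frac{|\hat f(k)|^2}{2|k|}.$$

We use it as the squared norm of $H^{-1/2}=H^{-1/2}(\mathbb T)$. For $k\neq0$, the Fourier coefficients of $e_{k,n}$ are carried by the frequencies $k+ln$. They have moduli at most $|k|/|k+ln|$, and the one at $k$ is $\sin(\pi k/n)/(\pi k/n)$. Hence, with an absolute constant $C$,

$$C^{-1}(1+|k|)^{-1}\le\mathcal G(e_{k,n})\le C(1+|k|)^{-1}.\tag{5}$$

## 3 Preliminary Lemmas

We first check that admissibility holds in the cases of interest.

**Lemma 1** *If $\gamma$ is absolutely continuous and $b$ is integrable, then $\gamma$ is admissible with $c_0=2$. If $\gamma$ is quasisymmetric, then it is admissible. In that case, with $H=H(\gamma)$ and $\beta=\log_2(1+H)$,*

$$d(t,h)\le H(1+H)\,|h/\tau|^\beta\,d(t,\tau),\qquad 0<|\tau|\le|h|\le\tfrac12.\tag{6}$$

**Proof:** Suppose that $\gamma$ is absolutely continuous. Choose $s_0<s_1$ in $I$ that realize $\operatorname{diam}\gamma(I)$, and put

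$$p(t)=\operatorname{Re}\frac{\gamma(t)-\gamma(s_0)}{\gamma(s_1)-\gamma(s_0)},\qquad P(t)=\max_{[s_0,t]}p,\qquad s_0\le t\le s_1.$$

The function $P$ is absolutely continuous and increases from 0 to 1. Its derivative vanishes where $P\ne p$. So $p$ carries the measure $P'dt$ to Lebesgue measure on $[0,1]$. Since $|\gamma(s)-\gamma(t)|\ge|p(s)-p(t)|\operatorname{diam}\gamma(I)$, the energy of $P'$ is at most $-\log\operatorname{diam}\gamma(I)+3/2$. Truncating $P'$ at a high level and normalizing gives (4).

Suppose that $\gamma$ is quasisymmetric. Then

$$d(t,2h)\le d(t,h)+d(t+h,h)\le(1+H)d(t,h),$$

and iteration gives (6). Consequently, for $s,t$ in an arc $I$, or in $I=\mathbb T$,

$$b(s,t)\le-\log\operatorname{diam}\gamma(I)+\beta\log\frac{|I|}{|s-t|}+C(H).\tag{7}$$

Thus $b$ is integrable, and the uniform density on $I$ satisfies (4). □

**Lemma 2** *If $\gamma$ is quasisymmetric, then $L^{-1}\mathcal G\le\mathcal B\le L\mathcal G$, where $L$ depends only on $H(\gamma)$ and $\rho$.*

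**Proof:** Composition with the map $\Phi$ of (F3) permutes the test functions in (F2) and changes $E$ by a factor of at most $K$. Hence $K^{-1}\mathcal G(f_0)\le\mathcal B(f_0)\le K\mathcal G(f_0)$ when $\int f_0=0$.

For general $f$, write $f=\hat f(0)+f_0$. By (7), $\mathcal B(1)$ is bounded in terms of $H(\gamma)$ and $\rho$. The upper bound follows from the triangle inequality. For the lower bound, use (F1) and $\mathcal B(f_0)\le2\mathcal B(f)+2|\hat f(0)|^2\mathcal B(1)$. □

The next lemma recovers distances from energies. For two arcs, put

$$\Delta(I,J)=\frac{\operatorname{dist}(\gamma(I),\gamma(J))}{\min\{\operatorname{diam}\gamma(I),\operatorname{diam}\gamma(J)\}}.$$

**Lemma 3** *Let $\gamma$ be admissible. All densities $f$ on $I$ and $g$ on $J$ satisfy $\mathcal B(f-g)\ge\log\Delta(I,J)$. Some such pair satisfies*

$$\mathcal B(f-g)\le2c_0+2\log(2+\Delta(I,J)).$$

**Proof:** Let $\Delta=\Delta(I,J)$ and assume that $r=\operatorname{diam}\gamma(I)\le\operatorname{diam}\gamma(J)$. For the first claim, we may take $\Delta>1$. Fix $z_0\in\gamma(I)$. Let $u$ be 1 for $|z-z_0|\le r$, zero for $|z-z_0|\ge\Delta r$, and linear in $\log|z-z_0|$ in between. Then $E(u)=1/\log\Delta$, and (F2) applies.

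For the second claim, choose $J_0\subset J$ so that $\gamma(J_0)$ has diameter $r$ and contains a point of $\gamma(J)$ nearest to $\gamma(I)$. All distances between $\gamma(I)$ and $\gamma(J_0)$ are at most $(2+\Delta)r$. So $\mathcal B(f_I,f_{J_0})\ge-\log((2+\Delta)r)$. Now expand $\mathcal B(f_I-f_{J_0})$ and use (4). □

The last lemma is purely topological and holds for every Jordan curve in the plane.

**Lemma 4** *Let $0<\tau<h\le1/2$. There are $t\in\mathbb T$ and signs $\epsilon_1,\epsilon_2$ such that $d(t,\epsilon_1\tau)\le d(t,\epsilon_2h)$.*

**Proof:** Regard $\gamma$ as a periodic function on $\mathbb R$. Let $\alpha(s,t)$ be a continuous argument of $\gamma(t)-\gamma(s)$ on the strip $s<t<s+1$. There is an odd integer $\nu$ with

$$\alpha(t,s+1)=\alpha(s,t)+\nu\pi,\qquad\text{and hence}\qquad\alpha(s+1,t+1)=\alpha(s,t)+2\nu\pi.$$

Put $(p_0,p_1,p_2,p_3)=(0,\tau,h,h+\tau)$ and $p_{i+4}=p_i+1$. Define

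$$\theta_i(a)=\alpha(p_i+a,p_{i+3}+a)-\alpha(p_i+a,p_{i+1}+a).$$

Modulo $2\pi$, this is the oriented angle at the $i$th vertex of the quadrilateral with vertices $\gamma(p_i+a)$. The first term equals $\alpha(p_{i-1}+a,p_i+a)+\nu\pi$. The sum over the vertices therefore telescopes:

$$\sum_{i=1}^4\theta_i(a)=4\nu\pi-2\nu\pi=2\nu\pi.\tag{8}$$

Suppose that $\cos\theta_i(a)>0$ for all $i$ and $a$. Given $i$, choose $a$ so that $\gamma(p_i+a)$ is a lowest point of $\Gamma$. All chords from this point lie in the closed upper half-plane. So $\alpha(p_i+a,\cdot)$ stays in an interval of length $\pi$, and $|\theta_i(a)|\le\pi$. It follows that $|\theta_i(a)|<\pi/2$ for this $a$, and by continuity for every $a$. This contradicts (8).

Hence some quadrilateral has a vertex with $\cos\theta_i(a)\le0$. The diagonal joining its two neighbors is at least as long as either side at that vertex. One of these sides has parameter difference $\pm\tau$, and the diagonal has parameter difference $\pm h$. Take their common endpoint as $\gamma(t)$. □

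## 4 Spectral Equivalence of Circulant Preconditioners

The proof of necessity rests on the inequality

$$\mathcal B(R_af)\le m\big(\mathcal B(f)+\|f\|_1^2\big)\qquad\text{for all }a\in\mathbb T,\ f\in L^\infty,\tag{9}$$

where $m\ge1$. The term $\|f\|_1^2$ will absorb both outlying eigenvalues and discretization errors. We first show that (9) forces quasisymmetry.

**Lemma 5** *If $\gamma$ is admissible and (9) holds, then $\log H(\gamma)\le Cm^2$, where $C$ depends only on $c_0$ and $\rho$.*

**Proof:** Fix $a$, let $\tilde\gamma=\gamma(\cdot+a)$, and mark its quantities by a tilde. Then $\tilde{\mathcal B}(f)=\mathcal B(R_af)$. By (9) for $a$ and $-a$, the roles of $\gamma$ and $\tilde\gamma$ are symmetric. Lemma 3 and (4) give

$$\log\tilde\Delta(I,J)\le m\big(2c_0+4+2\log(2+\Delta(I,J))\big),\tag{10}$$

$$-\log\operatorname{diam}\tilde\gamma(I)\le m\big(-\log\operatorname{diam}\gamma(I)+c_0+1\big),$$

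and the same inequalities with the curves interchanged. Thus there is $\Lambda=e^{Cm}\ge1$ such that

$$\tilde\Delta(I,J)\le6\ \Rightarrow\ \Delta(I,J)\le\Lambda,\qquad\operatorname{diam}\tilde\gamma(I)\ge\rho/4\ \Rightarrow\ \operatorname{diam}\gamma(I)\ge1/\Lambda.\tag{11}$$

Let $x,y,z$ be the images under $\gamma$ of three parameters, and let $\tilde x,\tilde y,\tilde z$ be their images under $\tilde\gamma$. Suppose that $0<|x-y|\le|x-z|=r$. Put $\delta=|\tilde x-\tilde z|$ and $R=|\tilde x-\tilde y|$. We claim that

$$R\le H_1\delta,\qquad H_1=e^{Cm^2}.\tag{12}$$

We may assume that $R>8\delta$. We construct two arcs that are close for $\gamma$ and far apart for $\tilde\gamma$.

Follow $\tilde\gamma$ from $\tilde x$ until it first reaches distance $\delta$ from $\tilde x$, and do the same from $\tilde z$. The resulting parameter arcs $A_1,A_2$ have $\tilde\Delta(A_1,A_2)\le1$. By (11),

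$$r\le(2+\Lambda)\max_i\operatorname{diam}\gamma(A_i).$$

So one of them, which we call $I$, satisfies $\operatorname{diam}\gamma(I)\ge r/(3\Lambda)$ and $\operatorname{dist}(x,\gamma(I))\le r$. The set $\tilde\gamma(I)$ has diameter at most $2\delta$ and lies within $2\delta$ of $\tilde x$.

Next, let $J_1$ be obtained by following $\tilde\gamma$ from $\tilde y$ until it first reaches distance $R/4$ from $\tilde y$. Let $J_2$ be obtained by following $\tilde\gamma$ from a point farthest from $\tilde x$ until it first reaches distance $R/2$ from $\tilde x$. Both images stay at distance at least $R/2$ from $\tilde x$. Moreover,

$$\operatorname{diam}\tilde\gamma(J_2)\ge\max\{R/2,\rho/4\},\qquad\tilde\Delta(J_1,J_2)\le\frac{3R/2}{R/4}=6.$$

By (11), $\Delta(J_1,J_2)\le\Lambda$ and $\operatorname{diam}\gamma(J_2)\ge r/\Lambda$. If $\operatorname{diam}\gamma(J_1)\ge r/\Lambda$, put $J=J_1$. Otherwise $\operatorname{dist}(\gamma(J_1),\gamma(J_2))\le r$, and we put $J=J_2$. In both cases, $\operatorname{diam}\gamma(J)\ge r/\Lambda$ and $\operatorname{dist}(x,\gamma(J))\le3r$. Therefore

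$$\Delta(I,J)\le12\Lambda,\qquad\tilde\Delta(I,J)\ge\frac{R/2-2\delta}{2\delta}\ge\frac R{8\delta}.$$

Now (10) gives (12).

Since $a$ was arbitrary, (12) says the following. If $d(t,\tau)\le d(t,h)$ for one $t$, then $d(t,\tau)\le H_1d(t,h)$ for every $t$. At a point $t$ where $d(\cdot,h)$ is largest, we have $d(t,-h)=d(t-h,h)\le d(t,h)$. So changing the sign of an increment costs at most a factor $H_1$, at every point. Combining this with Lemma 4, we obtain $H(\gamma)\le H_1^3$. □

We now derive (9) from the existence of good circulant preconditioners.

**Lemma 6** *Let $b$ be integrable, and let $N$ and $0<\alpha_1\le\alpha_2$ be fixed. Suppose that for infinitely many $n$ there is a circulant $C_n$ such that at most $N$ eigenvalues of $C_n^{-1}B_n$ lie outside $[\alpha_1,\alpha_2]$. Then (9) holds for some $m$.*

**Proof:** Put $K=\alpha_2/\alpha_1$. We have $\alpha_1C_n\le B_n\le\alpha_2C_n$ on a subspace of codimension at most $N$, and $C_n$ is invariant under shifts. So for each $j$, the inequality $\mathcal B(R_{j/n}f)\le K\mathcal B(f)$ holds on a subspace of step functions of codimension at most $2N$.

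Fix $a$ and consider the form

$$Q(f,g)=\mathcal B(R_af,R_ag)-K\mathcal B(f,g).$$

It cannot be positive definite on a subspace of $L^\infty$ of dimension $2N+1$. Otherwise we could replace a basis by its cell averages, and $a$ by a nearest $j/n$, and the Gram matrix would remain positive definite for large $n$. Let $W$ be a subspace of largest dimension on which $Q$ is positive definite.

We arrange that the elements of $W$ have bounded potentials for $\tilde\gamma=\gamma(\cdot+a)$. The set

$$X_M=\Big\{s:\int b(s+a,t+a)\,dt\le M\Big\}$$

is closed by Fatou's lemma, and its measure tends to 1 as $M\to\infty$. Given $s$, choose $s_0\in X_M$ with $\tilde\gamma(s_0)$ nearest to $\tilde\gamma(s)$. For $t\in X_M$ we have $|\tilde\gamma(s_0)-\tilde\gamma(t)|\le2|\tilde\gamma(s)-\tilde\gamma(t)|$. Hence

$$\int_{X_M}b(s+a,t+a)\,dt\le M+\log2\qquad\text{for every }s.$$

Multiplying a basis of $W$ by the indicator of $X_M$ preserves positive definiteness when $M$ is large. So we may assume that $W$ has a $Q$-orthonormal basis $\{w_i\}$ with $|\mathcal B(R_af,R_aw_i)|\le C\|f\|_1$ for all $f$.

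By maximality, $Q\le0$ on the $Q$-orthogonal complement of $W$. Therefore

$$Q(f)\le\sum_i|Q(f,w_i)|^2\le C\big(\|f\|_1^2+\mathcal B(f)\big).$$

This is (9) with a constant depending on $a$.

For each integer $m$, the set of $a$ for which the inequality in (9) holds is closed. These sets cover $\mathbb T$, so by Baire's theorem one of them contains an arc. For $a$ in that arc, the operators $R_a$ are uniformly bounded in the norm $(\mathcal B(f)+\|f\|_1^2)^{1/2}$. Every element of $\mathbb T$ is a sum of a fixed number of elements of the arc, and (9) follows. □

Lemmas 2, 5 and 6 now give the main theorem.

**Theorem 1** *Let $\gamma$ be admissible. The following are equivalent.*

*(a) $\gamma$ is quasisymmetric.*

*(b) $c(B_n)$ and $B_n$ are spectrally equivalent.*

*(c) For infinitely many $n$ there are circulants $C_n$ such that all but a bounded number of the eigenvalues of $C_n^{-1}B_n$ lie in a fixed compact subinterval of $(0,\infty)$.*

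*If (a) holds, the spectrum of $c(B_n)^{-1}B_n$ lies in $[L^{-2},L^2]$ for every $n$, with $L$ as in Lemma 2.*

**Proof:** Assume (a), and let $G_n$ be the Galerkin matrix of $\mathcal G$, which is circulant. By Lemma 2, $L^{-1}G_n\le B_n\le LG_n$. By (1), the same bounds hold for $c(B_n)$. This proves (b) and the last statement. Clearly (b) implies (c). By Lemmas 6 and 5, (c) implies (a). □

Adaptive meshes need not come from a single parametrization. Since Lemma 5 is quantitative, we can also treat one mesh at a time.

**Theorem 2** *Consider a simple closed polygon of diameter $\rho<1$ with consecutive edges $\sigma_0,\dots,\sigma_{n-1}$, $n\ge4$, where consecutive edges may be collinear. Suppose that*

$$|\sigma_j|\le M\operatorname{dist}(\sigma_j,\sigma_k)\qquad\text{whenever }\sigma_j\cap\sigma_k=\emptyset.\tag{13}$$

*Let $\gamma$ map $I_j$ affinely onto $\sigma_j$. Then every circulant $C_n$ satisfies*

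$$\kappa(C_n^{-1}B_n)\ge c_1\sqrt{\log H(\gamma)},$$

*where $c_1>0$ depends only on $M$ and $\rho$. On the other hand, $\kappa(c(B_n)^{-1}B_n)\le L^4$, where $L$ depends only on $H(\gamma)$ and $\rho$.*

**Proof:** The upper bound is in Theorem 1. For the lower bound, (13) implies that adjacent edges have length ratio at most $M$. It also implies that they cannot meet at an angle smaller than $\arcsin(\min\{1,1/M\})$. Hence, for $s\in I_j$ and $t\in I_k$, the distance $|\gamma(s)-\gamma(t)|$ is comparable to $n|s-t|\,|\sigma_j|$ if the cells meet, and to $\operatorname{dist}(\sigma_j,\sigma_k)$ otherwise. It follows that

$$b(s,t)=n^2[B_n]_{jk}+\log^+\frac1{n|s-t|}+O(1),\qquad s\in I_j,\ t\in I_k,\ s\ne t,\tag{14}$$

with constants depending only on $M$. Applying (14) at cell endpoints shows that $n^2[B_n]_{jk}$ changes by $O(1)$ when $j$ or $k$ changes by 1.

Let $\mathcal T$ be the form whose kernel is the second term in (14). It is translation invariant. It is also nonnegative, because

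$$\log^+\frac1{|x|}=(1-|x|)_++\int_0^1\Big(1-\frac{|x|}r\Big)_+\frac{dr}r$$

and triangle functions have nonnegative Fourier transforms. Let $P_n$ denote averaging over the cells, and let $l/n$ be a mesh point nearest to $a$. Then

$$\mathcal B(f)=\mathcal B(P_nf)+\mathcal T(f)+O(\|f\|_1^2),$$

$$\mathcal B(R_af)=\mathcal B(R_{l/n}P_nf)+\mathcal T(f)+O(\|f\|_1^2).$$

With $\kappa=\kappa(C_n^{-1}B_n)$, we have $\mathcal B(R_{l/n}P_nf)\le\kappa\mathcal B(P_nf)$. So (9) holds with $m=C\kappa$. By Lemma 1 we may take $c_0=2$, and Lemma 5 completes the proof. □

## 5 Numbers of Iterations

A large condition number does not by itself make the conjugate gradient method slow, since the eigenvalues might gather near a few widely separated points. We exclude this for the optimal circulant when $\gamma$ has finitely many singular points.

**Theorem 3** *Let $\gamma$ be admissible and locally bi-Lipschitz outside a finite set $Z$. Let $q_n$ be the least number of conjugate gradient steps, with preconditioner $c(B_n)$, that halves the energy norm of every initial error. If $\gamma$ is quasisymmetric, then $q_n$ is bounded. Otherwise $q_n\to\infty$.*

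**Proof:** The first claim follows from Theorem 1. For the second, suppose that $q_n\le q$ along a subsequence. We will prove (9). Write $C_n=c(B_n)$.

*Step 1: gaps in the spectrum.* By Greenbaum [10], the worst error reduction in $q$ steps equals the minimum of $\max|p(\lambda)|$ over the spectrum, taken over polynomials $p$ of degree at most $q$ with $p(0)=1$. If $|p(\lambda)|\le1/2$, then some root $\theta$ has $|1-\lambda/\theta|\le2^{-1/q}$, so $\lambda$ is comparable to $|\theta|$. Pass to a subsequence along which the moduli of the roots converge in $[0,\infty]$. Then the spectrum of $C_n^{-1}B_n$ lies in

$$(0,\varepsilon_n]\cup[1/K,K]\cup[1/\varepsilon_n,\infty),\qquad\varepsilon_n\to0,\tag{15}$$

for some fixed $K\ge1$.

*Step 2: a lower bound for $C_n$.* By (F1) and (F2), every compactly supported Lipschitz function $u$ satisfies

$$\Big|\int g\cdot(u\circ\gamma)\Big|\le C\big(E(u)^{1/2}+\|u\|_\infty\big)\mathcal B(g)^{1/2}.\tag{16}$$

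Fix an arc $J$ disjoint from $Z$ and a nonzero smooth $\chi\ge0$ supported in its interior. The function $(\chi e_{-k})\circ\gamma^{-1}$ has Lipschitz constant $O(1+|k|)$ on $\Gamma$. Extend it to the plane with bounds of the same order, and multiply it by $(1-(1+|k|)\operatorname{dist}(\cdot,\gamma(J)))_+$. The result $u$ is uniformly bounded, and its support has area $O(1/(1+|k|))$. So $E(u)=O(1+|k|)$.

The real part of $e_{k,n}e_{-k}$ is nonnegative, and it is at least $2^{-1/2}$ on the middle half of each cell. Hence (16) gives $\mathcal B(e_{k,n})\ge C^{-1}(1+|k|)^{-1}$ for large $n$. By (3) and (5),

$$\mathcal G\le C\,C_n\quad\text{on step functions.}\tag{17}$$

*Step 3: the small eigenvalues.* For a trigonometric polynomial $f$, put

$$f_n=\sum_k\hat f(k)e_{k,n},\qquad\mathcal C(f)=\sum_k|\hat f(k)|^2\mathcal B(e_k).$$

Then $\mathcal B(f_n)\to\mathcal B(f)$ and $C_n(f_n)\to\mathcal C(f)$.

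Write $f_n=g_n+h_n$, where $g_n$ is the spectral component belonging to $(0,\varepsilon_n]$. This splitting is orthogonal for both $B_n$ and $C_n$. So

$$\mathcal B(g_n)\le\varepsilon_nC_n(f_n)\to0,\qquad C_n(h_n)\le K\mathcal B(f_n).$$

By (17), $g_n$ is bounded in $H^{-1/2}$. If $v$ is smooth and vanishes near $Z$, then $v\circ\gamma^{-1}$ is Lipschitz, and (16) gives $\int g_nv\to0$. So every weak limit point of $g_n$ is supported in $Z$. No nonzero distribution with finite support belongs to $H^{-1/2}$. Hence $g_n\to0$ weakly, and for each $k$ the coefficient of $e_{k,n}$ in $h_n$ tends to $\hat f(k)$. Therefore

$$\mathcal C(f)\le\liminf C_n(h_n)\le K\mathcal B(f).\tag{18}$$

*Step 4: the large eigenvalues.* Now suppose that $\int f=0$, and let $g_n$ be instead the component of $f_n$ belonging to $[1/\varepsilon_n,\infty)$. With $h_n=f_n-g_n$,

$$C_n(g_n)\le\varepsilon_n\mathcal B(f_n)\to0,\qquad\mathcal B(h_n)\le KC_n(f_n).$$

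By (17), $g_n\to0$ in $H^{-1/2}$. In particular, $\int h_n\to0$. If $u$ is smooth and constant near each point of $\gamma(Z)$, then $u\circ\gamma$ is Lipschitz and belongs to $H^{1/2}$. Applying (F2) to $h_n-\int h_n$, we get

$$\Big|\int f\cdot(u\circ\gamma)\Big|^2=\lim\Big|\int h_n\cdot(u\circ\gamma)\Big|^2\le K\,\mathcal C(f)E(u).$$

By (F2) again, $\mathcal B(f)\le K\mathcal C(f)$. Splitting off the mean gives $\mathcal B\le2K\mathcal C$ for all trigonometric polynomials.

The form $\mathcal C$ is translation invariant. Together with (18), this yields $\mathcal B(R_af)\le2K^2\mathcal B(f)$. Fejér means extend the inequality to $L^\infty$. By Lemma 5, $\gamma$ is quasisymmetric. □

## 6 Proper Clusters

We study clusters by magnifying the parametrization. Let $\gamma$ be quasisymmetric. For $t_j\in\mathbb T$ and $h_j\downarrow0$, put

$$g_j(x)=\frac{\gamma(t_j+h_jx)-\gamma(t_j)}{\gamma(t_j+h_j)-\gamma(t_j)}.$$

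By (F3) and the compactness of normalized quasisymmetric maps [11, Chapter 10], a subsequence converges locally uniformly to a quasisymmetric embedding $g:\mathbb R\to\mathbb C$. We call $g$ a *tangent map* of $\gamma$. It satisfies $g(0)=0$, $g(1)=1$, and $|g(x)|\to\infty$ as $|x|\to\infty$.

Let $\varphi,\psi$ be real, bounded and compactly supported on $\mathbb R$, with integral zero. Put $\varphi_j(t)=h_j^{-1}\varphi((t-t_j)/h_j)$, and define $\psi_j$ likewise. Along the subsequence,

$$\mathcal B(\varphi_j,\psi_j)\to\mathcal B_g(\varphi,\psi):=-\iint\log|g(x)-g(y)|\,\varphi(x)\psi(y)\,dx\,dy.\tag{19}$$

Indeed, the normalizing factor drops out because the integrals vanish, and (7) gives an integrable majorant. Applied to $\gamma_0$, this shows that $\varphi_j$ is bounded in $H^{-1/2}$. Its Fourier coefficients tend to zero, so $\varphi_j\to0$ weakly.

**Lemma 7** *The map $\gamma$ is asymptotically affine if and only if it is quasisymmetric and its only tangent map is $g(x)=x$. In that case,*

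$$d(t,\tau)\le C|\tau/h|^{3/4}d(t,h),\qquad0<|\tau|\le|h|\le\tfrac12.\tag{20}$$

**Proof:** Suppose that $\omega(h)\le\varepsilon\le1/10$ for $h\le h_0$. Consider an interval of length at most $2h_0$ whose chord has length $v$. Bisecting it changes the linear interpolant of $\gamma$ by at most $\varepsilon v/2$. The two new chords have length at most $(1+\varepsilon)v/2$. Summing over repeated bisections, we see that $\gamma$ is within $\varepsilon v/(1-\varepsilon)$ of its linear interpolant on the interval.

This gives $d(t,\tau)\le2d(t,h)$ for $|\tau|\le|h|\le h_0$. For $|h|\ge h_0$, the quantity $d(t,h)$ is bounded below by compactness. So $\gamma$ is quasisymmetric. Since $\varepsilon$ can be arbitrarily small, all tangent maps are affine, and hence are the identity. Finally, $(1+\varepsilon)/2\le2^{-3/4}$, so iterating the bound for the chords gives (20).

Conversely, if $\gamma$ is quasisymmetric and $\omega(h)\not\to0$, then some tangent map has $g(1)+g(-1)\ne0$. □

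**Lemma 8** *If $\gamma$ is asymptotically affine, then $\mathcal B-\mathcal G$ is a compact form on $H^{-1/2}$.*

**Proof:** By Lemmas 7 and 2, $\mathcal B$ is bounded on $H^{-1/2}$. Let $\psi$ be a real, compactly supported orthonormal wavelet of class $C^1$. For a dyadic arc $I$ with left endpoint $t_I$, let $\psi_I$ be the periodization of $|I|^{-1}\psi((t-t_I)/|I|)$. Together with the constant function, these form a Riesz basis of $H^{-1/2}$, see Meyer [14]. We may discard finitely many of them, so assume that all arcs are short. Put

$$r(I,J)=|I|+|J|+|t_I-t_J|,\qquad w(I,J)=\frac{|I||J|}{r(I,J)^2}.$$

We claim that

$$|\mathcal B(\psi_I,\psi_J)|\le Cw(I,J)^{3/4}.\tag{21}$$

Assume that $|J|\le|I|$, and let $A$ be a large constant.

Suppose first that $|t_I-t_J|\ge A|I|$. Since the wavelets have integral zero, we may replace $b(s,t)$ by $-\log|X|$, where

$$X=\frac{(\gamma(s)-\gamma(t))(\gamma(t_I)-\gamma(t_J))}{(\gamma(s)-\gamma(t_J))(\gamma(t_I)-\gamma(t))}=1+\frac{(\gamma(s)-\gamma(t_I))(\gamma(t)-\gamma(t_J))}{(\gamma(s)-\gamma(t_J))(\gamma(t_I)-\gamma(t))}.$$

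On the supports, (20) gives $|X-1|\le Cw^{3/4}\le1/2$. This proves (21) in this case.

Suppose next that $|t_I-t_J|<A|I|$, so that $w$ is comparable to $|J|/|I|$. Replace $b(s,t)$ by $b(s,t)-b(s,t_J)$. For $|s-t_J|\ge A|J|$, this difference is $O((|J|/|s-t_J|)^{3/4})$ by (20). For the remaining $s$, (6) bounds it by a constant times $1+\big|\log(|s-t|/|s-t_J|)\big|$, whose integral over those $s$ is $O(|J|)$. Since $|\psi_I|\le C/|I|$ and $\|\psi_J\|_1\le C$, we again obtain (21). The same estimate holds for $\mathcal G$.

Next we have

$$\sum_Jw(I,J)^{2/3}|J|^{1/2}\le C|I|^{1/2},$$

because the arcs with $|J|=2^{\pm j}|I|$ contribute $O(2^{-j/6}|I|^{1/2})$. By Schur's test and (21), the entries of $\mathcal B-\mathcal G$ with $w<\delta$ form a matrix of norm $O(\delta^{1/12})$.

The pairs with $w\ge\delta$ have only finitely many relative sizes and positions. So the remaining matrix has boundedly many entries in each row and column. By (19) and Lemma 7, applied to $\gamma$ and $\gamma_0$, these entries tend to zero as $|I|\to0$. The remaining matrix is therefore compact. Let $\delta\to0$. □

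The converse holds with any translation invariant form in place of $\mathcal G$.

**Lemma 9** *Let $\gamma$ be quasisymmetric. If $\mathcal B-\mathcal C$ is compact on $H^{-1/2}$ for some bounded translation invariant form $\mathcal C$, then $\gamma$ is asymptotically affine.*

**Proof:** Let $g$ be a tangent map and let $a\in\mathbb R$. The sequences $\varphi_j$ and $R_{ah_j}\varphi_j$ tend weakly to zero and have equal $\mathcal C$-energies. By compactness, their $\mathcal B$-energies have the same limit. So by (19) and polarization, $\mathcal B_g$ is translation invariant.

Let $\varphi$ and $\psi$ tend to $\delta_x-\delta_{x'}$ and $\delta_y-\delta_{y'}$, for four distinct points. We find that

$$\frac{|g(x)-g(y)|\,|g(x')-g(y')|}{|g(x')-g(y)|\,|g(x)-g(y')|}$$

is unchanged when all four points are translated by $a$. Letting $y'\to\infty$ shows that the same holds for $|g(x)-g(y)|/|g(x')-g(y)|$. Hence

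$$|g(x+a)-g(y+a)|=\lambda(a)|g(x)-g(y)|,$$

with $\lambda(a)$ independent of $x$ and $y$.

If $\lambda(a)<1$, then $g(ka)$ is a Cauchy sequence as $k\to+\infty$, which contradicts $|g(ka)|\to\infty$. Since $\lambda(a)\lambda(-a)=1$, we conclude that $\lambda\equiv1$.

For $a\ne0$, the map $g(x)\mapsto g(x+a)$ thus extends to an isometry of the plane with an unbounded orbit. Such an isometry is a translation or a glide reflection, so its square is a translation. Therefore $g(x+2a)-g(x)$ is independent of $x$. It follows that $g$ is additive and continuous, and so $g(x)=x$. Now apply Lemma 7. □

**Theorem 4** *Let $\gamma$ be admissible. The following are equivalent.*

*(a) $\gamma$ is asymptotically affine.*

*(b) The eigenvalues of $c(B_n)^{-1}B_n$ have a proper cluster at 1.*

*(c) Along some infinite sequence of $n$, there are circulants $C_n$ for which the eigenvalues of $C_n^{-1}B_n$ have a proper cluster at 1.*

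*If these hold, then for each $\varepsilon>0$ there is a constant $M_\varepsilon$, independent of $n$, such that $q$ conjugate gradient steps with preconditioner $c(B_n)$ multiply the energy norm of the error by at most $M_\varepsilon\varepsilon^q$.*

**Proof:** Assume (a), and fix $0<\varepsilon<1$. By Lemma 8, $|\mathcal B-\mathcal G|\le\varepsilon\mathcal G$ on a subspace of finite codimension. Also, $\mathcal B-\mathcal G$ is the sum of a form of finite rank and a form of norm at most $\varepsilon/2$. The $e_{k,n}$ are $\mathcal G$-orthogonal, so the number of $k$ with

$$|(\mathcal B-\mathcal G)(e_{k,n})|>\varepsilon\,\mathcal G(e_{k,n})$$

is bounded independently of $n$. By (3), $|c(B_n)-G_n|\le\varepsilon G_n$ on the span of the other $e_{k,n}$. Intersecting the two subspaces and using the min-max principle gives (b).

The error bound follows from the polynomial $(1-\lambda)^{q-N}\prod_{i=1}^N(1-\lambda/\lambda_i)$, where the $\lambda_i$ are the outliers. By Theorem 1, the whole spectrum lies in $[L^{-2},L^2]$, so the product is bounded independently of $n$.

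Clearly (b) implies (c). Assume (c), and let $N(\varepsilon)$ bound the number of eigenvalues outside $[1-\varepsilon,1+\varepsilon]$. By Theorem 1, $\gamma$ is quasisymmetric. By Lemma 2,

$$(2L)^{-1}G_n\le C_n\le2LG_n$$

on a subspace of codimension at most $N(1/2)$. Both forms are diagonal in the basis $e_{k,n}$. Hence at most $2N(1/2)$ of the ratios $C_n(e_{k,n})/\mathcal G(e_{k,n})$ lie outside $[1/(2L),2L]$.

Pass to a subsequence along which $C_n(e_{k,n})\to\mu_k\in[0,\infty]$ for every $k$. There is $k_0$ such that $\mu_k/\mathcal G(e_k)\in[1/(2L),2L]$ for $|k|>k_0$. Define

$$\mathcal C(f)=\sum_{|k|>k_0}\mu_k|\hat f(k)|^2.$$

This form is bounded and translation invariant. It gives an equivalent norm on the closed span $Y$ of the $e_k$ with $|k|>k_0$.

Suppose that $\mathcal B-(1+\varepsilon)\mathcal C$ or $(1-\varepsilon)\mathcal C-\mathcal B$ is positive definite on a finite-dimensional space of trigonometric polynomials in $Y$. Replacing $e_k$ by $e_{k,n}$ and $\mathcal C$ by $C_n$ preserves this property for large $n$. So the dimension is at most $N(\varepsilon)$. By density and the spectral theorem, $\mathcal B-\mathcal C$ is compact on $Y$. Since $Y$ has finite codimension, it is compact on $H^{-1/2}$. Lemma 9 gives (a). □

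## 7 Polygons, Cusps and Fractal Boundaries

We first ask which boundaries can be meshed so that circulants work. For $x,y\in\Gamma$, let $\Gamma(x,y)$ be the subarc of smaller diameter between them. The curve is a *quasicircle* if $\operatorname{diam}\Gamma(x,y)\le C|x-y|$, see Ahlfors [1]. It is *asymptotically conformal* if

$$\max_{z\in\Gamma(x,y)}\frac{|x-z|+|z-y|}{|x-y|}\to1\qquad\text{as }|x-y|\to0.$$

**Corollary 1** *Let $\Gamma$ be a Jordan curve of diameter less than 1. It has an admissible parametrization with spectrally equivalent circulant preconditioners if and only if it is a quasicircle. It has one for which circulants give a proper cluster at 1 if and only if it is asymptotically conformal.*

**Proof:** The plane curves with quasisymmetric parametrizations are exactly the quasicircles [19]. The first statement thus follows from Lemma 1 and Theorem 1.

The interpolation estimate in the proof of Lemma 7 shows that an asymptotically affine map traces an asymptotically conformal curve. Conversely, let $\Gamma$ be asymptotically conformal and let $F$ map the unit disk conformally onto its interior. By Pommerenke [16, Theorem 11.1],

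$$\frac{F(\zeta)-F(z)}{(\zeta-z)F'(z)}\to1\qquad\text{as }|z|\to1,$$

uniformly for $|\zeta|\le1$ with $|\zeta-z|/(1-|z|)$ bounded. Taking $z=(1-h)e_1(t)$ and $\zeta=e_1(t+jh)$ for $j=-1,0,1$ shows that $F\circ e_1$ is asymptotically affine. Theorem 4 completes the proof. □

In particular, a cusp excludes spectral equivalence and a corner excludes a proper cluster, for every admissible parametrization and every choice of circulants. We close with four examples.

*Algebraically graded polygons.* Let $\Gamma$ be a polygon and let $\gamma$ be locally bi-Lipschitz away from the corners. Near each corner $\gamma(t_0)$, let $|\gamma(t_0\pm h)-\gamma(t_0)|=a_\pm h^{\beta_\pm}$, with $a_\pm,\beta_\pm>0$. If $\beta_+=\beta_-$ at each corner, then $\gamma$ is quasisymmetric, since $x\mapsto\operatorname{sgn}(x)|x|^\beta$ is quasisymmetric and arc length is a bi-Lipschitz parameter. The condition numbers with the optimal circulant are then bounded, however large the fixed exponents are. If $\beta_+\ne\beta_-$ at one corner, then $d(t_0,h)/d(t_0,-h)$ tends to 0 or $\infty$. No circulants are then spectrally equivalent, and $q_n\to\infty$ by Theorem 3.

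*Geometrically graded polygons.* Consider meshes on a fixed polygon that satisfy (13) with a fixed $M$. Suppose that the edge lengths decrease by a fixed ratio over $\ell$ consecutive edges of one side. Comparing the two halves of this stretch gives $\log H(\gamma)\ge\ell/C$ for large $\ell$. By Theorem 2, every circulant has condition number at least a constant times $\sqrt\ell$. We do not claim that this rate is sharp.

*Continuously differentiable curves.* If $\gamma$ is of class $C^1$ and $\gamma'$ does not vanish, then $\gamma$ is asymptotically affine. So the convergence is superlinear with no further smoothness.

*The Koch snowflake.* Its self-similar parametrization has $|\gamma(s)-\gamma(t)|$ comparable to $|s-t|^{\log3/\log4}$. It is therefore quasisymmetric, and the condition numbers are bounded although the curve has infinite length.

Finally, we note what this means for the cost. For any quasisymmetric $\gamma$, Lemma 2 and (5) show that the circulant with eigenvalues $1/(n(1+|k|))$ is also spectrally equivalent to $B_n$. With this preconditioner, relative accuracy $\varepsilon$ in the energy norm takes $O(\log(1/\varepsilon))$ products with $B_n$ and $O(n\log n\log(1/\varepsilon))$ further operations. If $B_n$ is replaced by a compressed matrix $A_n$, as in [5], and $\frac12B_n\le A_n\le2B_n$, then (1) gives the same bounds between $c(A_n)$ and $c(B_n)$. So Theorem 1 holds unchanged for such $A_n$.
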